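\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Hardness Proof for Satisfying Almost All Linear Equations
over $\mathbb{F}_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $m$ linear equations over $\mathbb{F}_2$ and a parameter $k$, we wish to
know whether some assignment satisfies at least $m-k$ of them. Crowston, Gutin,
Jones and Yeo proved that this problem is W[1]-hard even for unweighted systems
with exactly three variables per equation, exactly three appearances per
variable, and pairwise distinct left-hand sides. We give a short proof of their
theorem. It starts, as theirs does, from {\sc Odd Set}, but it needs no recursion
and no case analysis of gadgets. A single cycle of equalities for each variable
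makes the number of appearances exactly three, and three copies of the system
with shared padding variables make the length of each equation exactly three.
\end{abstract}

\section{Introduction}\label{sec:i}

Gaussian elimination decides whether a system of linear equations over
$\mathbb{F}_2$ has a solution, but finding a best assignment for an inconsistent
system is hard, even approximately \cite{Hastad}. The parameterized version
studied here asks whether the difficulty remains when only a few equations have
to be given up.

We use the notation of Crowston, Gutin, Jones and Yeo \cite{CGJY}. An instance of
{\sc MaxLin2-B}[$m$] consists of a nonnegative integer $k$, the parameter, and $m$
unweighted equations $\sum_{i\in I_j}x_i=b_j$ over $\mathbb{F}_2$ whose left-hand
sides are pairwise distinct. The question is whether some assignment falsifies
at most $k$ equations. In {\sc Max-($=3$,$=3$)-Lin2-B}[$m$], each equation must
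contain exactly three variables and each variable must lie in exactly three
equations. In {\sc Max-($\le 3$,$=3$)-Lin2-B}[$m$], equations with one or two
variables are allowed as well.

The main theorem of \cite{CGJY} is that {\sc Max-($=3$,$=3$)-Lin2-B}[$m$] is
W[1]-hard. Its proof first reduces {\sc Odd Set} to a weighted system of short
equations. It then lowers the number of appearances by recursively substituting
gadgets on four and six variables, which requires a case analysis and a bound on
the depth of the recursion. Further gadgets deal with equations that are too
short, with variables that appear too seldom, and with repeated equations. We
know of no other proof of the full statement. Dabrowski {\em et al.} \cite{DJOOW}
extended the hardness for three variables per equation to other abelian groups,
without a constant bound on appearances. Arvind {\em et al.} \cite{AKKT} proved
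W[1]-hardness with three appearances per variable for a different problem, in
which all equations must hold and the parameter is the Hamming weight of the
solution.

We keep the first step of \cite{CGJY}, which splits a long sum into partial sums,
and replace all the later ones. The textbook way to obtain three appearances,
used by Tovey \cite{Tovey} for satisfiability, is to give each appearance its own
variable and to join these variables in a cycle. This usually fails when
constraints may be falsified, as a cycle can be cut in two at cost two; hence the
expanders of Papadimitriou and Yannakakis \cite{PY} and the gadgets of
\cite{CGJY}. Our main observation is that a cycle suffices here if it visits the
appearances in the right order. We write out the equations that must hold more
than $k$ times, and let every cycle pass through these copies one after another.
Some copy is then free of errors, and we read the solution from that copy alone.

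Related devices have been used elsewhere. Repeating an instance along paths, so
that one repetition is read consistently, is an idea from the treewidth lower
bounds of Lokshtanov {\em et al.} \cite{LMS}. Splitting rows and columns into
chains is familiar from weight reduction for codes, see, e.g., \cite{Sabo}. Taking
several copies of an instance is a common way to reach exact degrees, see, e.g.,
Jia {\em et al.} \cite{Jia} for the minimum distance problem.

Section \ref{sec:HR} contains the whole proof. The only result it quotes is the
hardness of {\sc Odd Set}, on which \cite{CGJY} also relies. Section
\ref{sec:last} comments on the construction.

\section{Hardness Results}\label{sec:HR}

Let $e_1,\ldots,e_q$ be subsets of $V=\{1,\ldots,n\}$. Call $R\subseteq V$ an
{\em odd set} if $|R\cap e_i|$ is odd for every $i$. The problem {\sc Odd Set}
asks whether there is an odd set of size at most $k$. Downey {\em et al.}
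\cite{DFVW} proved that it is W[1]-hard with parameter $k$. Discarding trivial
instances and unused elements, we may assume that $k\le n$, that no $e_i$ is
empty, and that every element lies in some $e_i$.

We first fix the number of appearances, and then the length of the equations.
Both reductions take polynomial time and leave $k$ unchanged.

\begin{lemma}\label{lem:cycle}
{\sc Max-($\le 3$,$=3$)-Lin2-B}[$m$] is W[1]-hard.
\end{lemma}

\begin{proof}
Take an instance of {\sc Odd Set} and variables $x_1,\ldots,x_n$. Let $H$ be the
system which has, for each set $e_i=\{j_1,\ldots,j_t\}$, new variables
$y^i_1,\ldots,y^i_t$ and the equations
\[
 y^i_1+x_{j_1}=0,\qquad
 y^i_p+y^i_{p-1}+x_{j_p}=0\quad(2\le p\le t),\qquad
 y^i_t=1 .
\]
These say that the $y^i_p$ are the partial sums of $x_{j_1}+\cdots+x_{j_t}$ and
that the total is $1$. So values of $x_1,\ldots,x_n$ extend to a solution of $H$
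if and only if $\{j: x_j=1\}$ is an odd set.

Write down $k+3$ copies of $H$, all on the same variables, and then $n$ more
equations:
\[
 H_1,\ H_2,\ \ldots,\ H_{k+3},\quad x_1=0,\ \ldots,\ x_n=0 .
\]
Each variable $v$ appears in this list some number $d\ge 3$ of times. Rename its
appearances $v_1,\ldots,v_d$ {\em in the order of the list}, call these the
{\em clones} of $v$, and add the {\em links}
\[
 v_1+v_2=0,\quad \ldots,\quad v_{d-1}+v_d=0,\quad v_d+v_1=0 .
\]
Let $S$ consist of the renamed equations and the links. Each equation has one,
two or three variables, and each clone lies in one renamed equation and two
links. The left-hand sides are distinct: renamed equations share no clones, the
links are distinct because $d\ge3$, and only links contain two clones of the same
variable.

Suppose that $R$ is an odd set with $|R|\le k$. Take the corresponding solution
of $H$ and give each clone the value of its variable. The only falsified
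equations of $S$ are the renamed equations $x_j=0$ with $j\in R$.

Now suppose that an assignment falsifies at most $k$ equations of $S$. Let
{\em block} $h$ consist of the renamed equations of $H_h$ and the links that join
two clones appearing in $H_h$. The $k+3$ blocks are disjoint, so some block $h$
has no falsified equation. The clones of a variable $v$ that appear in $H_h$ are
consecutive among $v_1,\ldots,v_d$, so the links of the block give them a common
value. These common values form a solution of $H$. Hence the set $R$ of those $j$
for which the common value of $x_j$ is $1$ is an odd set.

For each $j\in R$, the links of $x_j$ and the renamed equation $x_j=0$ cannot all
hold, since together they force every clone of $x_j$ to be $0$. Different $j$ give
disjoint sets of equations, so $|R|\le k$.
\end{proof}

\begin{theorem}[Crowston, Gutin, Jones and Yeo]\label{thm:main}
{\sc Max-($=3$,$=3$)-Lin2-B}[$m$] is W[1]-hard.
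\end{theorem}

\begin{proof}
Let $Ax=b$ be an instance of the problem in Lemma \ref{lem:cycle}, so the rows of
$A$ are nonzero and distinct. Pad each equation to length three with new
variables, using each new variable once, and write the padded left-hand sides as
$Ax+Pz$. With three disjoint copies $x',x'',x'''$ of the vector $x$ and a single
vector $z$, form the system $S'$:
\[
 Ax'+Pz=b,\qquad Ax''+Pz=0,\qquad Ax'''+Pz=0 .
\]
Each equation has exactly three variables. A variable of $x'$, $x''$ or $x'''$
appears three times in its own part of $S'$, and a variable of $z$ appears once in
each of the three parts. Left-hand sides in the same part differ because the rows
of $A$ are distinct, and those in different parts differ because the rows of $A$
are nonzero.

If $x$ falsifies at most $k$ equations of $Ax=b$, then setting $x'=x$ and all
other variables to $0$ falsifies at most $k$ equations of $S'$. Conversely, take
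an assignment that falsifies at most $k$ equations of $S'$, and put $x=x'+x''$.
Over $\mathbb{F}_2$,
\[
 Ax+b=(Ax'+Pz+b)+(Ax''+Pz).
\]
The two vectors on the right have at most $k$ nonzero entries between them, so
$x$ falsifies at most $k$ equations of $Ax=b$.
\end{proof}

\section{Discussion}\label{sec:last}

The proof never has to show that the clones of a variable agree in an optimal
assignment, which is what the recursive gadgets of \cite{CGJY} are built to
ensure. Agreement within one block is enough. Moreover, the cycles give exactly
three appearances and distinct left-hand sides at once, and the padding preserves
both properties, so nothing has to be repaired afterwards. The final system has
$O\bigl((k+1)\sum_i|e_i|\bigr)$ equations.

The number three cannot be lowered in either place unless FPT${}={}$W[1]. It is
shown in \cite{CGJY} that the problem is fixed-parameter tractable if equations
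have at most two variables, and solvable in polynomial time if variables appear
at most twice.

\end{document}
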